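# Exact Recovery of Graphical Granger Models with Hubs at the Sharp Signal Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Most genes have few regulators, but one transcription factor may act on a large part of the genome. Such hubs make lagged expression levels nearly collinear, and they violate the eigenvalue conditions used to justify penalized estimates of Granger causality. We give a polynomial-time estimator that recovers every edge, its sign, its lag and the order of a sparse vector autoregression, with no restriction on out-degrees. For $p$ genes, $s$ edges and $N$ transitions pooled from one or more series, it succeeds once the standardized effects exceed $(1+o(1))(\sqrt{2\log p^2}+\sqrt{2\log s})/\sqrt N$, provided that the order and the total incoming effects are bounded and the in-degree $k$ satisfies $k^3\log p=o(N)$. For series much longer than the order, no estimator improves the constant. A second estimator handles arbitrary lags and in-degrees proportional to the number of replicates. We also exhibit a network with two hubs that satisfies the hypotheses of the consistency theorem for the truncating lasso, but on which that estimator fails.

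## 1 Introduction

A basic question about a cell is which genes regulate which others, in what direction, and after what delay. Time-course experiments approach this question through Granger causality (Granger, 1969). Expression levels are modeled as a vector autoregression (VAR), and each nonzero coefficient is read as an edge. The number of genes $p$ usually exceeds the number of observations, so estimation relies on sparsity. In regulatory networks this sparsity is one-sided: in-degrees are small, while out-degrees can be very large.

Shojaie and Michailidis (2010) introduced the truncating lasso for this problem. Their theorem concerns $n$ replicates, polynomially many genes, in-degrees $O(n^b)$, and $s$ edges with $sn^{2b-1}\log n\to0$. It requires innovation variances bounded below, partial correlations of order at least $n^{-(1-\xi)/2}$ with $\xi>b$, and effects that diminish with the lag. It asserts that false edges are asymptotically excluded, and that the true edges and the order are found with asymptotic probability at least $1-\beta$, for a chosen false negative rate $\beta$.

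Shojaie, Basu and Michailidis (2012) replaced truncation by thresholding, which avoids the decay assumption. Finite-sample theory was developed by Basu, Shojaie and Michailidis (2015) for replicated series, and by Basu and Michailidis (2015), Kock and Callot (2015) and Han, Lu and Liu (2015) for a single series. Later work includes tests of individual coefficients (Zheng and Raskutti, 2019; Deshpande, Javanmard and Mehrabi, 2023) and iterated ridge selection (Cubadda, Margaritella and Prifti, 2026). These guarantees depend on restricted eigenvalues, irrepresentability, or norms of the inverse covariance of the lagged variables. For example, the eigenvalue bound of Basu, Shojaie and Michailidis (2015) decays with the square of the largest total outgoing effect.

The closest results without such conditions concern independent samples from a directed acyclic graph (DAG). Gao, Tai and Aragam (2023) weaken the eigenvalue requirement by a combinatorial search. Daskalakis, Kandiros and Yao (2025) remove the condition number for DAGs with equal error variances and unknown ordering. With bounded variances, their polynomial-time method uses on the order of $k^4\Delta^3\theta_{\min}^{-4}\log p$ samples. Here $k$ is the in-degree, $\theta_{\min}$ is the smallest effect, and $\Delta$ is one plus the largest sum of squared outgoing effects. Hubs therefore still have a polynomial cost.

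We show that hubs need have no cost. Our estimator starts from an $\ell_1$ fit that penalizes *recent* lags most heavily, reversing the weighting of the truncating lasso. It then tests edges one lag at a time. Let $N$ be the number of pooled transitions and $\kappa$ the smallest standardized effect, which is at least the smallest partial correlation. Under the conditions of Section 2, the signed graph and the order are recovered when

$$\sqrt N\,\kappa\ \ge\ (1+o(1))\Big(\sqrt{2\log p^2}+\sqrt{2\log s}\Big). \tag{1.1}$$

A single series is enough, and a lower bound shows that the constant is optimal for long series. Thresholds of this form are familiar for independent Gaussian means (Butucea et al., 2018). To our knowledge, neither the sharp threshold nor a rate-optimal polynomial-time guarantee free of out-degrees was available for higher-order VAR models.

Section 2 describes the model and the estimators. Section 3 analyzes a network with two hubs and compares the guarantees. Section 4 discusses limitations, and the Appendix states and proves the three theorems.

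## 2 Model and Methods

### 2.1 Graphical Granger Causality

We observe $n\ge1$ independent copies of $X^1,\dots,X^T\in\mathbb R^p$, with $p\ge3$, from the stable stationary model

$$X^t=A_1X^{t-1}+\dots+A_dX^{t-d}+\varepsilon^t,\qquad \varepsilon^t\ \text{i.i.d. }N(0,\Sigma). \tag{2.1}$$

The order $d$ is unknown. We fix $D\ge\max(d,1)$ and assume $T>2D$. Let $s$ be the number of nonzero coefficients and $\sigma_i^2=\Sigma_{ii}$. For numbers $k,R,M\ge1$ and $\nu>0$, we assume the following.

- **(A1)** Each row of $[A_1,\dots,A_d]$ has at most $k$ nonzero entries and $\ell_1$ norm at most $R$.
- **(A2)** Each $X_i^t$ has variance at most 1, and each row of $\Sigma^{-1}$ has $\ell_1$ norm at most $1/\nu$.
- **(A3)** For each single gene $i$, the covariance matrix of $(X_i^1,\dots,X_i^T)$ has operator norm at most $M$.

Condition (A2) gives $\Sigma\succeq\nu I$ and $\nu\le\sigma_i^2\le1$. For diagonal $\Sigma$, it is the conditional variance bound of Shojaie and Michailidis (2010), on standardized variables. Condition (A3) always holds with $M=T$, and holds with bounded $M$ if the univariate spectral densities are bounded. No bound is placed on the column sums of the $A_\ell$ or on the eigenvalues of the joint spectral density.

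Let $Z$ stack $X^{t-1},\dots,X^{t-2D}$, and put $\Gamma=\operatorname{Cov}(Z)$. An index $j=(a,\ell)$ of $Z$ refers to gene $a$ at lag $\ell$. Write $X_i^t=\theta_i^\top Z+\varepsilon_i^t$, and let $\mathrm{pa}_i$ be the support of $\theta_i$. Define

$$S_{i\ell}=\{j\in\mathrm{pa}_i:\operatorname{lag}(j)<\ell\},\qquad J_{i\ell}=S_{i\ell}\cup\{j:\operatorname{lag}(j)\ge\ell\}.$$

For $j$ at lag $\ell\le D$, set

$$\tau_{ij}^2=\operatorname{Var}\big(Z_j\mid Z_{J_{i\ell}\setminus\{j\}}\big),\qquad \kappa=\min_i\min_{j\in\mathrm{pa}_i}\frac{|\theta_{ij}|\,\tau_{ij}}{\sigma_i}. \tag{2.2}$$

Let $\pi_{ij}$ be the partial correlation of $X_i^t$ and $Z_j$ given all other lagged variables. Then $\pi_{ij}^2/(1-\pi_{ij}^2)$ is the square of the ratio in (2.2), computed with a larger conditioning set. Hence $\kappa$ is at least the smallest $|\pi_{ij}|$ over edges. It can be much larger, because (2.2) conditions on a target of $Z_j$ only if that target is itself a parent of $i$.

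### 2.2 Reversed Lag Weights

There are $N=n(T-2D)$ pairs (replicate, $t$) with $t>2D$. Order them by replicate and then by time. The first $N_0$ form the training set, and the other $N_1=N-N_0$ form the test set. Let $\mathbb E_0$ and $\mathbb E_1$ denote the two sample averages, and put $\hat\Gamma_0=\mathbb E_0ZZ^\top$ and $\hat\Gamma_1=\mathbb E_1ZZ^\top$.

For a vector $v$ supported on the first $D$ lags, with blocks $v_1,\dots,v_D$, define

$$\|v\|_w=\sum_{\ell=1}^Dw_\ell\|v_\ell\|_1,\qquad w_\ell=(5R)^{D-\ell}.$$

The initial estimate is the following weighted Dantzig selector (Candès and Tao, 2007), taken over such vectors:

$$\tilde\theta_i\in\operatorname*{argmin}_\vartheta\Big\{\|\vartheta\|_w:\ |\mathbb E_0Z_j(X_i^t-\vartheta^\top Z)|\le\lambda\ \text{ whenever }\operatorname{lag}(j)\le D\Big\}. \tag{2.3}$$

Put $\hat\sigma_i^2=\mathbb E_0(X_i^t-\tilde\theta_i^\top Z)^2$.

An average of the targets of a hub can imitate the hub almost perfectly. But the targets come later in time, so the weights make this substitution expensive. Kelner et al. (2024) used a rescaling of coordinates to repair the lasso in latent variable designs. Here the time ordering supplies the rescaling.

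### 2.3 Testing One Lag at a Time

Suppose that the parents of $i$ at lags below $\ell$ have been found, so that $J=J_{i\ell}$ is known. For each $j$ at lag $\ell$, let $\hat c\in\mathbb R^{2pD}$ maximize $(\hat\Gamma_0c)_j$ subject to

$$\|c\|_1\le B,\qquad c^\top\hat\Gamma_0c\le1+B^2\lambda,\qquad |(\hat\Gamma_0c)_l|\le B\lambda\quad(l\in J\setminus\{j\}), \tag{2.4}$$

with a fixed rule for ties. The test statistic is

$$U_{ij}=\sqrt{N_1}\ \mathbb E_1\Big[\hat c^\top Z\,\Big(X_i^t-\sum_{l\in J\setminus\{j\}}\tilde\theta_{il}Z_l\Big)\Big]. \tag{2.5}$$

This is a decorrelated score in the manner of Zhang and Zhang (2014) and Javanmard and Montanari (2014). As in Deshpande, Javanmard and Mehrabi (2023), the contrast $\hat c$ is computed from earlier observations. The difference is that it is not decorrelated from variables already excluded at shorter lags. This preserves the power to detect the effects of a hub.

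Theorem 1 in the Appendix shows that these tests recover the signed graph and the order. Theorem 2 gives the matching lower bound.

### 2.4 Choice of the Tuning Parameters

Choose an error level $\alpha\in(0,1)$ and a tolerance $\delta\in(0,1/20]$, and set

$$N_0=\lceil\delta N\rceil,\qquad L=2\log\frac{15pD}{\alpha},\qquad \lambda=8\sqrt{\frac{ML}{N_0}},$$

$$B=\frac{(5R)^{2D}\sqrt k}{\nu},\qquad z_0=\sqrt{2\log\frac{6p^2D}{\alpha}}.$$

Neither $s$ nor $\kappa$ is needed. The quantities $k$, $R$, $M$ and $1/\nu$ enter only as upper bounds. Conservative values raise the minimum sample size in Theorem 1, but do not change its signal threshold.

### 2.5 Algorithm and Computational Complexity

> **Algorithm 1.** For $i=1,\dots,p$:
>
> 1. Compute $\tilde\theta_i$ and $\hat\sigma_i$.
> 2. For $\ell=1,\dots,D$:
>    - Form $J$ from the parents selected at lags below $\ell$ and all indices at lags $\ell,\dots,2D$.
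>    - Select each $j$ at lag $\ell$ with $|U_{ij}|>(1+4\delta)\hat\sigma_iz_0$, and give it the sign of $U_{ij}$.
>
> Return the signed edges and the largest selected lag $\hat d$ (zero if there is none).

The algorithm solves $p$ linear programs and $p^2D$ convex quadratically constrained programs, each with $O(pD)$ variables. It therefore runs in polynomial time, with an exponent independent of $k$. Solving (2.4) only to additive accuracy $B\lambda$ affects just the numerical constant in Theorem 1.

### 2.6 Long Lags and Time-Varying Effects

Shojaie and Michailidis (2010) also view the observed window as a DAG on $m=pT$ nodes, ordered by time. In that formulation we can dispense with $R$, $D$ and stationarity. Number the nodes in order, and suppose

$$X_i=\sum_{j<i}\theta_{ij}X_j+\varepsilon_i,\qquad |\mathrm{pa}_i|\le k,\qquad \sigma_i^2\ge\nu\operatorname{Var}(X_i)>0, \tag{2.6}$$

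with independent $\varepsilon_i\sim N(0,\sigma_i^2)$. Put $S_{ij}=\{l\in\mathrm{pa}_i:l>j\}$, and define $\kappa$ as in (2.2), now with $\tau_{ij}^2=\operatorname{Var}(X_j\mid X_1,\dots,X_{j-1},X_{S_{ij}})$. Again $\kappa$ is at least the smallest absolute partial correlation of an edge, given the other predecessors of its target.

Let $r=\lfloor n/5\rfloor$. From disjoint sets of replicates, form an $r\times m$ matrix $\mathcal X$ and a $4r\times m$ matrix $\mathcal D$. For each $j$ we build a copy $\mathcal Y=\mathcal Y^{(j)}$ of $\mathcal X$ that branches off at node $j$. Set $\mathcal Y_l=\mathcal X_l$ for $l<j$. For $l\ge j$, let $P$ be the selected parent set of $l$, and set

$$G=\mathcal Y_P(\mathcal D_P^\top\mathcal D_P)^{-1}\mathcal D_P^\top,\qquad \mathcal Y_l=\big\{G+(I-GG^\top)^{1/2}O^\top\big\}\mathcal D_l. \tag{2.7}$$

Here $O$ is a function of $\mathcal D_P$ with $r$ orthonormal columns, all orthogonal to $\mathcal D_P$. If $P$ is empty, then $G=0$.

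> **Algorithm 2.** Put $L'=\log(3m^2/\alpha)$. For $i=1,\dots,m$:
>
> 1. Start with $S=\emptyset$. For $j=i-1,\dots,1$, regress $\mathcal X_i$ on the columns $S\cup\{j\}$ of $\mathcal X-\mathcal Y^{(j)}$, without intercept. If the $t$-statistic of $j$ exceeds $2\sqrt{L'}$ in absolute value, add $j$ to $S$ and record the sign.
> 2. Take $S$ as the parent set of $i$, and compute column $i$ of each copy.
>
> Report failure if at any point $\|G\|>1$ or $|S|>r/16$.

This takes $O(m^2)$ regressions and matrix square roots. Step (2.7) simulates one normal linear experiment from a more informative one, as in Hansen and Torgersen (1974). Testing against resampled covariates follows Candès et al. (2018); see Huang and Janson (2020) for a known graph with unknown parameters. In Algorithm 2 the graph is learned as the copies are built. Its guarantee is Theorem 3.

## 3 Results

### 3.1 A Network with Two Hubs

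Let $p=h+3$, and let all $e_a^t$ be independent $N(0,1)$. Set $X_1^t=e_1^t$, $X_2^t=e_2^t$, and

$$X_3^t=\tfrac12(X_1^{t-2}+X_2^{t-2})+\tfrac1{\sqrt2}e_3^t,\qquad X_a^t=\tfrac23(X_1^{t-1}+X_2^{t-1})+\tfrac13e_a^t\quad(a\ge4).$$

Each gene is white noise with unit variance. For every $h$, we may take $k=D=2$, $R=4/3$, $\nu=1/9$ and $M=1$, and we have $\kappa=1/\sqrt2$. By Theorem 1, $O(\log p)$ transitions suffice, even from one series.

In contrast, the average of the $h$ targets at lag one differs from $\frac23(X_1^{t-2}+X_2^{t-2})$ by a variable of variance $1/(9h)$. The restricted eigenvalue is therefore $O(1/h)$, and guarantees based on it need a sample size at least of order $p$.

Now fix $T\ge3$ and take $h=\lceil n^{3/4}\rceil$. Then $s=2h+2$, and the smallest partial correlation is of order $h^{-1/2}$. Both the number and the size of the effects fall with the lag. So the hypotheses of Shojaie and Michailidis (2010) hold with $b=0$ and $\xi=1/4$.

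**Proposition 3.1.** *Let $y$ hold the $n$ values of $X_3^T$, and let $\mathcal Z$ hold all variables at earlier times. Let $\hat\vartheta$ minimize $n^{-1}\|y-\mathcal Z\vartheta\|_2^2+2\mu\|\vartheta\|_1$, where $\mu=C_0\sqrt{\log p/n}$ and $C_0$ is a sufficiently large constant. With probability tending to one, $\hat\vartheta$ vanishes at one or both parents of gene 3.*

*Proof.* Let $x_1,x_2$ be the parent columns, $\varepsilon$ the noise, and $\rho=y-\mathcal Z\hat\vartheta$ the residual. The vector $\varepsilon$ is independent of every column. The vector $x_1-x_2$ is independent of $\varepsilon$, of $x_1+x_2$, and of every non-parent column. By a union bound, with probability tending to one all the corresponding inner products are at most $n\mu/4$ in absolute value.

Comparing the objective at $\hat\vartheta$ and at the true vector, whose $\ell_1$ norm is one, gives

$$n^{-1}\|\rho-\varepsilon\|_2^2+\tfrac32\mu\|\hat\vartheta\|_1\le\tfrac52\mu.$$

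The optimality conditions state that $|\mathcal Z_l^\top\rho|/n\le\mu$, with $\mathcal Z_l^\top\rho/n=\mu\operatorname{sign}(\hat\vartheta_l)$ when $\hat\vartheta_l\ne0$.

If $\hat\vartheta_1>0>\hat\vartheta_2$, the term $-\frac12(\hat\vartheta_1-\hat\vartheta_2)(x_1-x_2)$ of $\rho$ contributes negatively to $(x_1-x_2)^\top\rho$. Hence

$$2\mu=(x_1-x_2)^\top\rho/n\le\tfrac\mu4\big(\tfrac32+\|\hat\vartheta\|_1\big)<\mu,$$

which is impossible. The reverse pair of signs is symmetric.

If both coefficients are nonzero with the same sign, then $|(x_1+x_2)^\top\rho|/n=2\mu$. The average target column at lag one is $\frac23(x_1+x_2)+\frac13\bar e$, with $\bar e\sim N(0,I/h)$. Averaging the optimality conditions over the targets forces $|\bar e^\top\rho|/n\ge\mu$. But

$$|\bar e^\top\rho|/n\le|\bar e^\top\varepsilon|/n+\|\bar e\|_2\|\rho-\varepsilon\|_2/n=O_P\big((hn)^{-1/2}+(\mu/h)^{1/2}\big)=o_P(\mu),$$

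because $h\mu\to\infty$. ∎

This initial penalty is allowed by the theorem of Shojaie and Michailidis (2010), and a zero initial estimate receives an infinite adaptive weight. The truncating adaptive lasso then misses a true edge, whatever $\beta$ is. Part (ii) of that theorem therefore needs a further condition on the design.

### 3.2 Comparison of the Guarantees

Suppose that $R$, $D$, $M$ and $1/\nu$ are bounded, $p\to\infty$ and $k^3\log p=o(N)$. Letting $\alpha$ and $\delta$ tend to zero slowly in Theorem 1 gives (1.1). If $T\to\infty$, then $N\sim nT$, and Theorem 2 shows that (1.1) is the exact minimax threshold.

Since the in-degree is at most $s$, the condition $sn^{2b-1}\log n\to0$ implies our sparsity condition when $p$ is polynomial in $n$. The total number of edges now enters only through $\log s$. The required signal falls from $n^{-(1-\xi)/2}$ to order $\sqrt{\log p/N}$. Effects need not diminish with the lag, and the success probability tends to one.

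Lemma A.2 also gives $\kappa\ge\theta_{\min}/B$. Thus the familiar condition $\theta_{\min}\gtrsim\sqrt{k\log p/N}$ suffices for all out-degrees.

In the DAG formulation, with $\nu$ fixed, Theorem 3 needs no bound on the order or on the coefficients. It gives consistency for every $b<1$ and every $\xi\in(0,1]$, provided that $\log(pT)=o(n^\xi)$. No relation between $b$ and $\xi$ is required, and $s$ is unrestricted.

## 4 Discussion

Hubs create near-collinearity, but the proxies of a hub always come after it in time. Reversed weights use this fact for estimation, and lag-by-lag testing uses it for selection. Together they attain the same threshold as in the independent design used for our lower bound.

Several limitations remain. The theory is Gaussian, the numerical constants are large, and we report no empirical study. The minimum sample size in Theorem 1 is exponential in $D$ and cubic in $k$; methods for well-conditioned designs tolerate larger $k$. For short series, the upper and lower signal thresholds differ by the factor $\sqrt{T/(T-2D)}$. Theorem 3 avoids the restrictions on $D$ and $k$, but it requires replicates, with all parents inside the observed window, and its constant is not sharp.

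## Appendix

We use three standard facts.

- **(F1)** (Laurent and Massart, 2000.) If $x\sim N(0,C)$, then $\|x\|_2^2-\operatorname{tr}C$ exceeds $2\|C\|_F\sqrt u+2\|C\|u$ with probability at most $e^{-u}$. It is below $-2\|C\|_F\sqrt u$ with probability at most $e^{-u}$.
- **(F2)** (Davidson and Szarek, 2001.) For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $s_{\max}>\sqrt a+\sqrt b+u$ and $s_{\min}<\sqrt a-\sqrt b-u$ for the extreme singular values has probability at most $e^{-u^2/2}$.
- **(F3)** (Sudakov–Fernique inequality and Gaussian concentration.) Let $\xi_1,\dots,\xi_q$ be centered and jointly Gaussian, with variances at most 2. If $E(\xi_a-\xi_b)^2\ge2\gamma^2$ for $a\ne b$, where $0<\gamma\le1$, then $\max_a\xi_a\ge\gamma\sqrt{2\log q}-O_P(1)$, uniformly in $q$ and the covariance.

**Theorem 1 (Exact Recovery with Arbitrary Hubs).** *Assume (2.1) and (A1)–(A3), and put $z_1=\sqrt{2\log(3\max(s,1)/\alpha)}$. Suppose that*

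$$N\ge10^6\,\delta^{-4}\nu^{-5}M^2(5R)^{8D}k^3L\qquad\text{and}\qquad\sqrt N\,\kappa\ge(1+10\delta)(z_0+z_1),$$

*where $\kappa=\infty$ if $s=0$. Then, with probability at least $1-\alpha$, Algorithm 1*

*(i) selects no false edge, and*

*(ii) selects every true edge with its correct sign and lag, so that $\hat d=d$.*

The proof rests on two population lemmas. Write $\mathcal F_u=\sigma(X^{u'}:u'\le u)$.

**Lemma A.1.** *Let $v$ be supported on lags $1,\dots,\ell$, where $\ell\le D$. For every set $P$ of at most $k$ indices,*

$$\|v_P\|_w\le w_1\sqrt{k/\nu}\ \operatorname{Var}(v^\top Z\mid\mathcal F_{t-\ell-1})^{1/2}+\tfrac14\|v\|_w.$$

*Proof.* Write $X^t=\sum_{q\ge0}\Phi_q\varepsilon^{t-q}$, with $\Phi_0=I$. As formal power series, $\sum_q\Phi_qz^q=\sum_{q\ge0}(\sum_hA_hz^h)^q$.

Let $|\cdot|$ act entrywise. The matrix $\bar A=\sum_h(5R)^{-h}|A_h|$ has row sums at most $1/5$, and entrywise

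$$\sum_{q\ge1}(5R)^{-q}|\Phi_q|\le\sum_{q\ge1}\bar A^q.$$

So the left side has row sums at most $1/4$.

Put $u_h=\sum_{g\le h}\Phi_{h-g}^\top v_g$ for $h\le\ell$, and $u_h=0$ for $h>\ell$. Since $w_{g+q}=(5R)^{-q}w_g$,

$$\|u-v\|_w\le\sum_gw_g\sum_a|v_{g,a}|\sum_{q\ge1}(5R)^{-q}\|(\Phi_q)_{a\cdot}\|_1\le\tfrac14\|v\|_w.$$

Moreover, $v^\top Z-E(v^\top Z\mid\mathcal F_{t-\ell-1})=\sum_{h\le\ell}u_h^\top\varepsilon^{t-h}$, whose variance is at least $\nu\|u\|_2^2$. The claim follows from $\|v_P\|_w\le w_1\sqrt k\,\|u\|_2+\|u-v\|_w$. ∎

**Lemma A.2.** *Let $j=(a,\ell)$ with $\ell\le D$, and write $J=J_{i\ell}$ and $\tau=\tau_{ij}$. There is a vector $c^*$ with*

$$\|c^*\|_1\le B,\qquad c^{*\top}\Gamma c^*=1,\qquad(\Gamma c^*)_j=\tau,\qquad(\Gamma c^*)_l=0\quad(l\in J\setminus\{j\}).$$

*In addition, $\tau\ge1/B$.*

*Proof.* Let $S=S_{i\ell}$, and write $E(Z_S\mid\mathcal F_{t-\ell})=FZ$. Iterating (2.1) shows that $F$ is supported on lags $\ell,\dots,\ell+d-1$, and that its rows have $\ell_1$ norm at most $R^{D-1}$.

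Put $\eta=Z_S-FZ$ and $H=\operatorname{Cov}(\eta)$. Lemma A.1, with $\ell-1$ in place of $\ell$, gives

$$\|x\|_1\le\tfrac43w_1\sqrt{k/\nu}\,(x^\top Hx)^{1/2}\qquad(x\in\mathbb R^S). \tag{A.1}$$

In particular $H$ is invertible. Let $f$ be column $j$ of $F$, put $g=H^{-1}f$, and define

$$Q=(\Sigma^{-1}\varepsilon^{t-\ell})_a-g^\top\eta.$$

The second term is absent if $S$ is empty. Since $\ell+d\le2D$, we have $Q=\omega^\top Z$ for a vector $\omega$ supported on $J$.

The vector $\eta$ is independent of $\mathcal F_{t-\ell}$. Hence $\operatorname{Cov}(Z_l,Q)=\mathbf 1\{l=j\}$ for every $l$ at lag $\ell$ or more. It follows that $\operatorname{Cov}(Z_S,Q)=f-Hg=0$. Thus $\omega_J$ is column $j$ of $\Gamma_{JJ}^{-1}$, and

$$\tau^{-2}=\omega_j=\operatorname{Var}(Q)=(\Sigma^{-1})_{aa}+g^\top Hg.$$

The vector $c^*=\tau\omega$ satisfies the three identities. Using $\tau\le1$, $\tau^2g^\top Hg\le1$ and (A.1),

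$$\|c^*\|_1\le\frac{1+R}{\nu}+\frac43w_1\sqrt{\frac k\nu}\,(1+R^{D-1})\le B.$$

Finally, $1/\tau=c_j^*\le B$. ∎

*Proof of Theorem 1.* The sample size condition reads $N\ge10^6\delta^{-4}M^2B^4kL/\nu$. Together with $\sqrt N\lambda\le8\sqrt{ML/\delta}$, it gives

$$B^2\sqrt k\,\lambda\le0.008\,\delta^{3/2}\sqrt{\nu/M},\qquad 9\sqrt N\,B^2\sqrt k\,\lambda^2\le\delta\sqrt{\nu L}\le\delta\sigma_iz_0. \tag{A.2}$$

The last step uses $p\ge3$. We also have $N_1\ge N_0\ge ML$ and $N_1\ge(1-\delta)^2N$.

*Step 1: sample moments.* Take any two coordinates of $(Z,\varepsilon^t)$. Let $x,y$ be their values on the training set or on the test set, of size $N'$. By (A2) and (A3), $\operatorname{Cov}(x\pm y)$ has operator norm at most $4M$ and trace at most $4N'$. Its Frobenius norm is therefore at most $4\sqrt{MN'}$.

Apply (F1) to the two terms of $4x^\top y=\|x+y\|_2^2-\|x-y\|_2^2$. With probability at least $1-4e^{-L}$,

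$$|x^\top y-Ex^\top y|\le4\sqrt{MN'L}+4ML\le N'\lambda.$$

There are at most $3pD$ coordinates. So there is an event $\mathcal A$, of probability at least $1-72p^2D^2e^{-L}\ge1-\alpha/3$, on which all second sample moments on both sets are within $\lambda$ of their expectations.

*Step 2: the initial estimate.* On $\mathcal A$, the vector $\theta_i$ is feasible in (2.3). Put $v=\tilde\theta_i-\theta_i$ and $P=\mathrm{pa}_i$. Optimality gives $\|v\|_w\le2\|v_P\|_w$. Lemma A.1 with $\ell=D$ then gives

$$\|v\|_1\le\|v\|_w\le4w_1\sqrt{k/\nu}\,(v^\top\Gamma v)^{1/2}.$$

Since $16w_1^2k/\nu\le B\sqrt k$, we get $\|v\|_1^2\le B\sqrt k\,v^\top\Gamma v$. Feasibility of both vectors gives $v^\top\hat\Gamma_0v\le2\lambda\|v\|_1$, so $v^\top\Gamma v\le2\lambda\|v\|_1+\lambda\|v\|_1^2$. By (A.2), $B\sqrt k\lambda\le1/3$. Therefore

$$\|\tilde\theta_i-\theta_i\|_1\le3B\sqrt k\,\lambda. \tag{A.3}$$

The triangle inequality and (A.2) now give

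$$|\hat\sigma_i-\sigma_i|\le\lambda/\sigma_i+\sqrt{1+\lambda}\,\|v\|_1\le7B\sqrt k\lambda\le\delta\sigma_i. \tag{A.4}$$

*Step 3: the contrasts.* In Steps 3–5, define $\hat c$ and $U_{ij}$ using the true, nonrandom sets $J=J_{i\ell}$.

On $\mathcal A$, the vector $c^*$ of Lemma A.2 is feasible in (2.4). Hence $(\hat\Gamma_0\hat c)_j\ge\tau_{ij}-B\lambda$. The entries of $\hat\Gamma_1-\hat\Gamma_0$ are at most $2\lambda$ in absolute value. Using $\tau_{ij}\ge1/B$ and (A.2), we obtain

$$\begin{aligned}(\hat\Gamma_1\hat c)_j&\ge\tau_{ij}-3B\lambda\ge(1-\delta)\tau_{ij},\\ |(\hat\Gamma_1\hat c)_l|&\le3B\lambda\qquad(l\in J\setminus\{j\}),\\ \hat c^\top\hat\Gamma_1\hat c&\le1+3B^2\lambda\le(1+\delta)^2.\end{aligned} \tag{A.5}$$

Since $\mathrm{pa}_i\subseteq J$,

$$U_{ij}=\sqrt{N_1}\,\theta_{ij}(\hat\Gamma_1\hat c)_j+\sqrt{N_1}\sum_{l\in J\setminus\{j\}}(\theta_{il}-\tilde\theta_{il})(\hat\Gamma_1\hat c)_l+\zeta_{ij},$$

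where $\zeta_{ij}=\sqrt{N_1}\,\mathbb E_1(\hat c^\top Z\,\varepsilon_i^t)$. By (A.2), (A.3) and (A.5), the middle term is at most $\delta\sigma_iz_0$ in absolute value.

*Step 4: the noise.* Reveal the data in the order of Section 2.2. At each test pair, $\hat c^\top Z$ is determined by the past, and $\varepsilon_i^t$ is $N(0,\sigma_i^2)$ and independent of the past. Thus, for every real $x$,

$$E\exp\big(x\zeta_{ij}-\tfrac12x^2\sigma_i^2\,\hat c^\top\hat\Gamma_1\hat c\big)=1.$$

Markov's inequality and (A.5) give, for either sign and any $z>0$,

$$P\big(\mathcal A\cap\{\pm\zeta_{ij}>(1+\delta)\sigma_iz\}\big)\le e^{-z^2/2}.$$

Use both signs and $z=z_0$ for the at most $p^2D$ non-edges. Use the sign opposite to $\theta_{ij}$ and $z=z_1$ for the $s$ edges. Each group contributes at most $\alpha/3$. So with probability at least $1-\alpha$, the event $\mathcal A$ holds and none of these deviations occurs.

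*Step 5: the decisions.* On this event, (A.4) shows that a non-edge satisfies

$$|U_{ij}|\le(1+2\delta)\sigma_iz_0\le(1+4\delta)\hat\sigma_iz_0.$$

For an edge, use $(1-\delta)^2(1+10\delta)\ge1+7\delta$ to get

$$\begin{aligned}\operatorname{sign}(\theta_{ij})\,U_{ij}&\ge\sigma_i\big\{(1-\delta)^2\sqrt N\kappa-\delta z_0-(1+\delta)z_1\big\}\\&\ge(1+6\delta)\sigma_iz_0>(1+4\delta)\hat\sigma_iz_0.\end{aligned}$$

So every test based on the true sets is correct. Algorithm 1 uses the true set at lag one, and by induction it does so at every lag. ∎

**Theorem 2 (Sharpness of the Threshold).** *Let $p\to\infty$ and $p'=\lfloor p/2\rfloor$. Suppose that $1\le k\le p'/2$, $1\le s\le kp'/2$ and $k^2\log p=o(nT)$. Suppose also that, for a fixed $\delta>0$,*

$$0<\sqrt{nT}\,\kappa\le(1-\delta)\Big(\sqrt{2\log p^2}+\sqrt{2\log s}\Big).$$

*Consider the models (2.1) with $s$ edges and signal $\kappa$ that satisfy (A1)–(A3) with $R=M=1$ and $\nu=1/2$. For every estimator of the edge set, the maximal error probability over these models tends to one. The same holds for the models (2.6) with $\nu=1/2$ and $T\ge2$, if $nT$ is replaced by $n$ throughout.*

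*Proof.* Designate $p'$ senders and $p'$ receivers. Let $\mathcal E$ be the family of sets of $s$ sender-to-receiver edges with at most $k$ edges into each receiver. Give each edge lag one and coefficient $\kappa$, and take $\Sigma=I/2$. Every gene is white noise, and the signal (2.2) equals $\kappa$. Since $k\kappa\to0$, these models eventually belong to the class.

Reveal also the senders at time zero, and rescale to unit innovation variance. With $N'=nT$, the data for $E\in\mathcal E$ reduce to

$$y_a=\kappa\sum_{b:(a,b)\in E}x_b+\varepsilon_a,$$

where all $x_b$ and $\varepsilon_a$ are independent $N(0,I_{N'})$. Under the uniform prior on $\mathcal E$, maximum likelihood minimizes the error probability. It suffices to show that some other member of $\mathcal E$ has larger likelihood than $E$, with probability tending to one uniformly in $E$.

By (F1), there is a sequence $\eta\to0$ such that, with probability tending to one, $|x_b^\top x_{b'}/N'-\mathbf 1\{b=b'\}|\le\eta$ for all $b,b'$. Condition on such senders. The variables $\xi_{(a,b)}=x_b^\top\varepsilon_a/\sqrt{N'}$ then satisfy (F3) with $\gamma^2=1-2\eta$.

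At least $p'/2$ receivers have fewer than $k$ parents. Together they have at least $p'^2/4$ absent edges. Let $e'$ maximize $\xi$ over these absent edges, and let $e$ minimize $\xi$ over $E$. By (F3),

$$\xi_{e'}-\xi_e\ge\sqrt{2\log p^2}+\sqrt{2\log s}-o_P(\sqrt{\log p}).$$

Replacing $e$ by $e'$ gives another member of $\mathcal E$. The change in log-likelihood is at least

$$\kappa\sqrt{N'}\,\big\{\xi_{e'}-\xi_e-(1+2\eta)\kappa\sqrt{N'}\big\},$$

which is positive with probability tending to one.

For (2.6), place the senders at time 1 and the receivers at time $T$. The same argument applies with $N'=n$. ∎

**Theorem 3 (Exact Recovery with Arbitrary Lags).** *Assume (2.6), and suppose that*

$$r=\lfloor n/5\rfloor\ge\max\Big\{16(k+1),\ 32L',\ \frac{64L'}{\nu\kappa^2}\Big\},\qquad L'=\log\frac{3(pT)^2}{\alpha}.$$

*With probability at least $1-\alpha$, Algorithm 2 recovers the signed graph exactly, and hence all lags and the order.*

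*Proof.* We analyze an ideal run, in which (2.7) uses the true parent sets and the test of $(i,j)$ uses $S=S_{ij}$.

*Step 1: the copies are exact.* Fix $j$ and $l\ge j$, and write $\mathcal D_l=\mathcal D_P\theta_{l,P}+e_l$. If $\|G\|\le1$, let $K$ be the matrix in braces in (2.7). Since $O^\top\mathcal D_P=0$ and $GO=0$, we have $K\mathcal D_P=\mathcal Y_P$ and $KK^\top=I$. Hence

$$\mathcal Y_l=\mathcal Y_P\theta_{l,P}+Ke_l.$$

If $\|G\|>1$, continue the ideal run by this same formula, with $K=O^\top$.

In both cases $K$, like all earlier columns of $\mathcal Y$, is a function of $\mathcal X,\mathcal D_1,\dots,\mathcal D_{l-1}$. The vector $e_l$ is independent of these. So $Ke_l$ is $N(0,\sigma_l^2I_r)$ and independent of them.

By induction, the rows $(X,Y)$ of $(\mathcal X,\mathcal Y)$ are i.i.d. Both $X$ and $Y$ follow (2.6). They share their innovations before node $j$, and have independent innovations from $j$ onward.

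The condition $\|G\|\le1$ is equivalent to $\mathcal Y_P^\top\mathcal Y_P\preceq\mathcal D_P^\top\mathcal D_P$. Multiplying $\mathcal Y_P$ and $\mathcal D_P$ on the right by $\operatorname{Cov}(X_P)^{-1/2}$ makes each a standard Gaussian matrix. Apply (F2) with $u=\sqrt r/4$, recalling that $k\le r/16$. Except with probability $2e^{-r/32}\le2e^{-L'}$, the singular values of the first matrix are at most $\frac32\sqrt r$ and those of the second are at least $\frac32\sqrt r$. In that case $\|G\|\le1$.

*Step 2: the tests are exact.* Fix $j<i$, and restrict $X$ and $Y$ to the nodes before $i$. Write $X=C+V$ and $Y=C+V'$, where $C=E(X\mid X_1,\dots,X_{j-1})$. The Gaussian vectors $C,V,V',\varepsilon_i$ are independent, and $V,V'$ have the same law. So $W=(X-Y)/2$ is independent of the pair $(X+Y,\varepsilon_i)$.

Since $W_l=0$ for $l<j$,

$$X_i=\sum_{l\in S\cup\{j\}}\theta_{il}W_l+\Big\{\tfrac12\theta_i^\top(X+Y)+\varepsilon_i\Big\}.$$

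This is a Gaussian linear model with independent error, whose variance $\omega^2$ satisfies $0<\omega^2\le\operatorname{Var}(X_i)\le\sigma_i^2/\nu$. Also $\operatorname{Var}(W_j\mid W_S)=\tau_{ij}^2/2$. With $f=r-|S|-1$, the $t$-statistic of $j$ therefore has the form

$$\frac{\xi+\theta_{ij}\tau_{ij}\,\omega^{-1}\sqrt{\chi^2_{f+1}/2}}{\sqrt{\chi^2_f/f}},\qquad\xi\sim N(0,1).$$

Here $f\ge15r/16\ge30L'$. By (F1) and the Gaussian tail bound, except with probability $4e^{-L'}$,

$$|\xi|\le\sqrt{2L'},\qquad0.6\le\chi_f^2/f\le1.44,\qquad\chi^2_{f+1}\ge0.6f.$$

For a non-edge, the statistic is then at most $\sqrt{2L'/0.6}<2\sqrt{L'}$ in absolute value. For an edge, the second term of the numerator has absolute value at least $\frac12\kappa\sqrt{\nu r}\ge4\sqrt{L'}$. The statistic then has the sign of $\theta_{ij}$, and its absolute value is at least $(4-\sqrt2)\sqrt{L'}/1.2>2\sqrt{L'}$.

*Step 3: conclusion.* There are $m(m-1)/2$ tests and at most $m(m+1)/2$ uses of (2.7). The total failure probability is at most $3m^2e^{-L'}=\alpha$. Outside the failure event, induction over $i$, and downward over $j$, shows that Algorithm 2 coincides with the ideal run. ∎
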